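# DENSITY ESTIMATION IN BESOV SPACES WITH LIMITED MEMORY

Claude

*Autonomous unpublished manuscript*

We study density estimators that read $n$ observations in sequence, $P$ times over, and carry $m$ bits from one observation to the next. The density has fixed compact support and lies in a sufficiently large ball of $B_{\sigma pq}$, $\sigma>1/p$. Error is measured in $L_{p'}$, $1\le p\le p'<\infty$. For $m\ge(\log n)^4$ and $p'\notin\{p(\sigma+1),\,p(2\sigma+1)\}$, the minimax risk is of exact order
$$r_n+m^{-\sigma}+\Big(\frac{\log n}{nmP}\Big)^{\beta},\qquad \beta=\min\Big(\frac{\sigma}{2\sigma+2},\ \frac{\sigma-1/p+1/p'}{2\sigma+2-2/p}\Big),$$
where $r_n$ is the unrestricted minimax rate. At the two excluded values of $p'$ the formula holds within logarithmic factors. In the sparse case $p'>p(2\sigma+1)$, the number of bits needed to attain $r_n$ in one pass is therefore of the same order as the number of coefficients formed by the wavelet threshold estimator of Donoho, Johnstone, Kerkyacharian and Picard. If $p'>p(\sigma+1)$ and $mP\le n$, ignorance of $\sigma$ forces $\log n$ in the last term up to $\log^2n$.

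*Key words and phrases.* Minimax estimation, density estimation, Besov spaces, wavelet thresholding, streaming algorithms, memory constraints, Hardy's inequality.

## 1. Introduction

A wavelet threshold estimator reports few coefficients but computes many. When observations arrive in sequence, it keeps a running sum for every coefficient up to a fine resolution level, because it cannot tell in advance which ones will matter. This paper determines how much of that storage can be avoided by any method.

Let $X_1,\dots,X_n$ be independent with density $f$ in a ball of the Besov space $B_{\sigma pq}$, and measure error in $L_{p'}$. Throughout,
$$1\le p\le p'<\infty,\qquad 1\le q\le\infty,\qquad \sigma>1/p,\qquad \sigma'=\sigma-1/p+1/p'.$$
Put $\varepsilon=\sigma p-(p'-p)/2$ and
$$\alpha=\min\Big(\frac{\sigma}{2\sigma+1},\frac{\sigma'}{2\sigma+1-2/p}\Big),\qquad r_n=\begin{cases}n^{-\alpha},&\varepsilon>0,\\ (\log n/n)^{\alpha},&\varepsilon\le0.\end{cases}$$
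Donoho, Johnstone, Kerkyacharian and Picard (1996), hereafter DJKP, proved that no estimator converges faster than $r_n$. Their threshold estimator attains this rate in the sparse case $\varepsilon<0$, and comes within logarithmic factors of it otherwise. It forms about $(n/\log n)^{\alpha/\sigma'}$ empirical coefficients, each of which can be accumulated in $O(\log n)$ bits.

Suppose now that only $m$ bits are available and that the sample may be read $P$ times. A second index appears, $\varepsilon^*=\sigma p-(p'-p)$, and with it the exponent
$$\beta=\begin{cases}\sigma/(2\sigma+2),&\varepsilon^*\ge0,\\ \sigma'/(2\sigma+2-2/p),&\varepsilon^*\le0.\end{cases}$$
Our main result is that, for $\varepsilon\ne0$, $\varepsilon^*\neq0$ and $m\ge(\log n)^4$, the minimax risk satisfies
$$R_n(m,P)\asymp r_n+m^{-\sigma}+\Big(\frac{\log n}{nmP}\Big)^{\beta}.\tag{1}$$
The second term is the cost of storing the answer, and the third is the cost of finding it. The memory $m_n^*$ that is necessary and sufficient for attaining $r_n$ in one pass is as follows.

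| Range of $p'$ | Order of $m_n^*$, in bits |
|---|---|
| $p\le p'<p(\sigma+1)$ | $n^{1/(2\sigma+1)}\log n$ |
| $p(\sigma+1)<p'<p(2\sigma+1)$ | $n^{\alpha/\beta-1}\log n$ |
| $p'>p(2\sigma+1)$ | $(n/\log n)^{\alpha/\sigma'}$ |

Thus in the sparse case the memory of the DJKP estimator can be reduced by a factor $\log n$, and by no more. The dense case splits in two. For example, when $\sigma=2$ and $p=1$, the rate is $n^{-2/5}$ in both $L_2$ and $L_4$, and an estimate of that accuracy can be written down in $O(n^{1/5})$ bits. Computing it takes $n^{1/5}\log n$ bits in $L_2$, but $n^{7/25}\log n$ bits in $L_4$.

The term $m^{-\sigma}$ comes from metric entropy and is familiar. See Zhu and Lafferty (2018) for quantized estimation, and Zhang and Simon (2022) for online regression over Sobolev ellipsoids in nearly minimal space. The exponent $\beta$, with its elbow at $p'=p(\sigma+1)$, was found in a different model by Acharya, Canonne, Singh and Tyagi (2024). There each observation is compressed to $\ell$ bits, the receiver has unlimited memory, and $2^\ell$ plays the role of our $mP/\log n$. Their rates are determined within logarithmic factors.

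Memory lower bounds for locating a sparse signal appear in Shamir (2014), Steinhardt and Duchi (2015), Braverman et al. (2016), Dagan and Shamir (2018) and Garg et al. (2026). The usual route is to cut the stream into blocks of one length and bound the communication between blocks. That route does not produce the logarithm in (1), which reflects the number of digits in a running sum. The idea of detecting such digits by adding information over many time scales comes from work on the coin problem and on frequency moments [Braverman, Garg and Woodruff (2020), Braverman et al. (2024), Braverman and Zamir (2025)]. We combine the two lines of argument. To our knowledge, neither (1) nor the inequality behind it has appeared before.

Section 2 fixes notation. Theorem 1 in Section 3 is the basic inequality: an estimator with $m$ bits and $P$ passes has, in total, no more sensitivity to small wavelet perturbations than $O(mP/\log n)$ empirical coefficients have. Section 4 deduces the lower bound in (1). Section 5 attains it by thresholding in several rounds, so that most coefficients are abandoned early. Section 6 treats unknown smoothness. Two lemmas are proved in the Appendix.

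## 2. Besov spaces, wavelets and memory

### 2.1. Wavelets and Besov spaces

Let $\phi,\psi$ generate an orthonormal wavelet basis, with compact support and regularity exceeding every $\sigma$ considered. Write $\psi_{jk}(x)=2^{j/2}\psi(2^jx-k)$. We use $\int\psi=0$ and the standard inequality
$$\Big\|\sum_kv_k\psi_{jk}\Big\|_s\le C2^{j(1/2-1/s)}\|v\|_s,\qquad1\le s\le\infty.\tag{2}$$
With $c_k=\int f(x)\phi(x-k)\,dx$ and $\theta_{jk}=\int f\psi_{jk}$, set
$$\|f\|_{\sigma pq}=\|(c_k)\|_p+\Big\|\big(2^{j(\sigma+1/2-1/p)}\|\theta_{j\cdot}\|_p\big)_{j\ge0}\Big\|_q .$$
Let $\mathcal D_{\sigma pq}(M,T)$ be the set of densities supported in $[-T,T]$ with $\|f\|_{\sigma pq}\le M$. Only $N_j\asymp2^j$ wavelets of level $j$ meet $[-T,T]$, and on this class
$$\|\theta_{j\cdot}\|_p\le M_j:=M2^{-j(\sigma+1/2-1/p)}\le M2^{-j/2},\qquad\|f\|_\infty\le B.\tag{3}$$
Here $B$ depends only on $M$, the basis and a lower bound for $\sigma-1/p$.

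We assume $M$ is so large that $\mathcal D_{\sigma pq}(M/2,T)$ contains a density $g_0$ bounded away from zero on some interval $U$. Let $\mathcal K_j$ be a maximal set of indices $k$ for which the supporting intervals of the $\psi_{jk}$ are disjoint and lie in $U$. Then $|\mathcal K_j|\asymp2^j$ for large $j$.

### 2.2. Estimators with limited memory

An *$(m,P)$-estimator* has states $S_i\in\{0,1\}^m$, with $S_0$ fixed, and is given by
$$S_i=\Phi_i(S_{i-1},X_{t(i)},\omega),\quad1\le i\le nP,\qquad\hat f=\Psi(S_{nP},\omega).$$
Here $t(i)\in\{1,\dots,n\}$ is congruent to $i$ modulo $n$, the maps $\Phi_i,\Psi$ are arbitrary measurable functions, and $\omega$ is a random seed independent of the sample. Only the memory carried between observations is counted. Our upper bounds do not use $\omega$. Define
$$R(\hat f;\sigma,p,q)=\sup_{f\in\mathcal D_{\sigma pq}(M,T)}\big(E_f\|\hat f-f\|_{p'}^{p'}\big)^{1/p'},$$
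and let $R_n(m,P)$ be its infimum over $(m,P)$-estimators.

For a given estimator, let $Q_f$ be the law of $(S_{nP},\omega)$, and put
$$h^2(f,g)=1-\int\sqrt{dQ_f\,dQ_g}.$$
The total variation distance between $Q_f$ and $Q_g$ is at most $\sqrt2\,h(f,g)$.

Constants $c,C$ may change from line to line and never depend on $n,m,P$. All statements are for $n\ge n_0$, where $n_0$ does not depend on $m$ or $P$.

## 3. An information inequality

**THEOREM 1.** *Fix $\eta,c_0>0$. Let $f\le B$ be a density with $f\ge c_0$ on $U$. Let $\mathcal J$ be a set of levels with largest element $\bar\jmath$, and let $\gamma_j>0$ satisfy*
$$n^{-\eta}2^{\bar\jmath}\le2^j\le n^{1-2\eta},\qquad n^{-2}\le\gamma_j^2\le n^{-7\eta}2^{-\bar\jmath},\qquad j\in\mathcal J.\tag{4}$$
*Put $f_{jk}=f\pm\gamma_j\psi_{jk}$, with arbitrary signs. Then every $(m,P)$-estimator satisfies*
$$\sum_{j\in\mathcal J}\sum_{k\in\mathcal K_j}\frac{h^2(f,f_{jk})}{\gamma_j^2}\le C\,\frac{nmP}{\log n},\tag{5}$$
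*where $C$ depends only on $\eta,c_0,B,U$ and $\psi$.*

REMARKS.

1. With unlimited memory each summand is $O(n)$, and the empirical coefficient achieves this order when $n\gamma_j^2\le1$. So (5) allows $O(mP/\log n)$ coefficients to be followed at full efficiency.
2. The estimator may move its attention from one coefficient to another in response to the data. The bound is shared among the levels, a fact used in Section 6.

### 3.1. Preliminaries

*Products of likelihood ratios.* The first lemma is a form of an inequality of Jayram (2009), which Braverman et al. (2016) brought into statistical estimation.

**LEMMA 1.** *Let $\rho_1,\dots,\rho_K\ge0$ be random variables with $E\prod_{b\in A}\rho_b=1$ for every subset $A$. Then*
$$1-E\prod_b\sqrt{\rho_b}\le2\sum_bE(\rho_b-1)^2 .$$

*Scores and mutual information.* Put $D=\lceil2^{\bar\jmath}\log n\rceil$. Let $\chi_{jk}=\psi_{jk}/f$ on $U$, and $\chi_{jk}=0$ elsewhere. In this section, expectations and mutual informations $I(\cdot\,;\cdot)$ are computed under $f$, and sums over $j,k$ have the range shown in (5).

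**LEMMA 2.** *Let $Y$ consist of at most $D$ of the observations, and let $G_{jk}=\sum_{X_t\in Y}\chi_{jk}(X_t)$. For any random element $W$,*
$$\sum_{j,k}E\big(E[G_{jk}\mid W]\big)^2\le CD\,\{I(Y;W)+n^{-6}\}.$$

### 3.2. Proof of Theorem 1

We bound the left side of (5) once for each block length, and then average the bounds by Hardy's inequality. Since $h^2$ is the average of its conditional versions given $\omega$, we may fix $\omega$.

*Information by age.* Cut the sample into $H=\lceil n/D\rceil$ consecutive epochs $Y_1,\dots,Y_H$ of at most $D$ observations. Let $Y_e$ be empty for all other integers $e$. Let $V_e$ list the $P$ states held at the end of epoch $e$ in the $P$ passes. For $e\le0$ it lists the states at the beginnings of the passes, and $V_e=V_H$ for $e\ge H$. Define
$$u_b(l)=I\big(Y_{b-l};\,V_0,V_b\ \big|\ Y_e,\ e<b-l\big),\qquad l\ge0.$$
The pair $(V_0,V_b)$ takes at most $2^{2mP}$ values, so the chain rule gives
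$$\sum_{l\ge0}u_b(l)\le2mP\qquad\text{for every }b.\tag{6}$$

*Blocks.* Let $\tau_0=\lfloor n^\eta\rfloor$. By (4), $\tau_0\le H$. Fix a length $\tau\le\tau_0$ and a residue $o$ modulo $\tau$. For $b\equiv o$, block $b$ consists of epochs $b-\tau+1,\dots,b$. It is empty unless $1\le b\le2H$. Let $\Pi=(V_b)_{b\equiv o}$, which determines the final state.

For a possible value $\pi$ of $\Pi$, the event $\{\Pi=\pi\}$ occurs exactly when every block $b$ carries each of the $P$ states in $\pi_{b-\tau}$ to the corresponding state in $\pi_b$. This follows by induction along the passes. The event is therefore a product set. Given $\Pi$, the blocks are independent, and the conditional law of block $b$ depends only on $(V_{b-\tau},V_b)$.

Put
$$L_{jk,b}=\prod_{X_t\in\text{block }b}\big(1\pm\gamma_j\chi_{jk}(X_t)\big),\qquad\rho_{jk,b}=E[L_{jk,b}\mid\Pi].$$
Then $\prod_{b\in A}\rho_{jk,b}$ is the likelihood ratio of $\Pi$ when the blocks in $A$ are drawn from $f_{jk}$ and the others from $f$. Lemma 1 and data processing give
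$$h^2(f,f_{jk})\le2\sum_{b\equiv o}E(\rho_{jk,b}-1)^2.\tag{7}$$
We claim that, for each block,
$$\sum_{j,k}\gamma_j^{-2}E(\rho_{jk,b}-1)^2\le CD\Big\{\Big(\sum_{l<\tau}\sqrt{u_b(l)}\Big)^2+mP\Big\}.\tag{8}$$
To prove this, let $G_{jk,e}$ be the sum of $\chi_{jk}$ over epoch $e$, and define $R_{jk}$ by
$$L_{jk,b}-1=\pm\gamma_j\sum_{l<\tau}G_{jk,b-l}+R_{jk}.$$

*Linear term.* Let $e=b-l$ with $l<\tau$, and put $W=((Y_{e'})_{e'<e},V_0,V_b)$. The vector $V_{b-\tau}$ is a function of $V_0$ and the epochs before $e$. Hence $E[G_{jk,e}\mid\Pi]=E[G_{jk,e}\mid V_{b-\tau},V_b]$ is a conditional expectation given a function of $W$. Also $I(Y_e;W)=u_b(l)$, because the epochs are independent. Jensen's inequality and Lemma 2 yield
$$\sum_{j,k}E\big(E[G_{jk,e}\mid\Pi]\big)^2\le CD\{u_b(l)+n^{-6}\}.$$
By Minkowski's inequality in $l$, the linear term contributes at most
$$CD\Big(1+\sum_{l<\tau}\sqrt{u_b(l)}\Big)^2$$
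to the left side of (8).

*Remainder term.* Fix $j$. Let $\Lambda$ record, for each observation of the block, which supporting interval of the $\psi_{jk}$, $k\in\mathcal K_j$, contains it, if any. Given $\Lambda$, the subsamples in different intervals are independent, and $R_{jk}$ is a mean-zero function of the $k$th subsample.

Put $\nu=CD\tau2^{-j}$ with $C$ large. Since $D2^{-j}\ge\log n$, the binomial tail bound shows that all these subsamples have size at most $\nu$, except on an event of probability at most $n^{-10}$. We have $\gamma_j|\chi_{jk}|\le\delta:=C\gamma_j2^{j/2}$, and $\delta\nu\le1$ by (4). Off the exceptional event, therefore, $|R_{jk}|\le(\delta\nu)^2$.

Condition on such a value of $\Lambda$. By Pinsker's inequality, the mean square of $E[R_{jk}\mid\Lambda,V_{b-\tau},V_b]$ is at most $2(\delta\nu)^4$ times the mutual information between the $k$th subsample and $(V_{b-\tau},V_b)$. By independence, these informations sum to at most the entropy of $(V_{b-\tau},V_b)$, which is at most $2mP$.

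On the exceptional event we use the Cauchy–Schwarz inequality and $ER_{jk}^4\le C$. The latter holds because $\gamma_j^2D\tau\le1$: we have $EL_{jk,b}^4\le(1+C\gamma_j^2)^{D\tau}\le C$, and the linear term has bounded fourth moment. Jensen's inequality now gives
$$\sum_kE\big(E[R_{jk}\mid\Pi]\big)^2\le4(\delta\nu)^4mP+Cn^{-4}.$$
By (4), $\gamma_j^{-2}n^{-4}\le n^{-2}$ and
$$\gamma_j^{-2}(\delta\nu)^4=CD\,(\gamma_j^2D)(D2^{-j})^2\tau^4\le CD\,n^{-\eta}\log^3n .$$
There are $O(\log n)$ levels, so the remainders contribute at most $CDmP$. This proves (8).

*Averaging over scales.* Let $\Sigma$ denote the left side of (5), and put $A_b(\tau)=\tau^{-1}\sum_{l<\tau}\sqrt{u_b(l)}$. Combine (7) with (8) and average over the $\tau$ residues:
$$\Sigma\le CD\sum_{b=1}^{2H}\Big\{\tau A_b(\tau)^2+\frac{mP}{\tau}\Big\},\qquad1\le\tau\le\tau_0.\tag{9}$$
Hardy's inequality [Hardy, Littlewood and Pólya (1952), Theorem 326] and (6) give
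$$\sum_{\tau\ge1}A_b(\tau)^2\le4\sum_{l\ge0}u_b(l)\le8mP.$$
Divide (9) by $\tau$ and sum over $\tau\le\tau_0$. We obtain $\Sigma\log\tau_0\le CDHmP\le CnmP$, which is (5). □

## 4. Lower bounds

**THEOREM 2.** *For all $m,P\ge1$,*
$$R_n(m,P)\ge c\Big\{r_n+m^{-\sigma}+\Big(\frac{\log n}{nmP}\Big)^\beta\Big\}.$$

PROOF. We use the two families of perturbations of DJKP. With $\gamma=c_12^{-j(s+1/2)}$, they are
$$\begin{aligned}&g_0+\gamma\psi_{jk},\quad k\in\mathcal K_j,&&s=\sigma-1/p&&\text{(spikes)},\\ &g_\zeta=g_0+\gamma\sum_{k\in\mathcal K_j}\zeta_k\psi_{jk},\quad\zeta_k=\pm1,&&s=\sigma&&\text{(cube)}.\end{aligned}$$
For small $c_1$, these densities lie in $\mathcal D_{\sigma pq}(M,T)$ and are uniformly bounded below on $U$. The bound $cr_n$ holds for all estimators by Theorem 2 of DJKP. Its proof uses only such perturbations, so it applies to the class with fixed support.

*Storage term.* Take the cube at the first level with $|\mathcal K_j|\ge8(m+1)$, so that $2^j\asymp m$. If two vertices lie within $c2^{-j\sigma}$ of the same function in $L_{p'}$, with $c$ small, they differ in at most a quarter of their coordinates. By Hoeffding's inequality, a ball of this radius contains at most a fraction $e^{-|\mathcal K_j|/8}$ of the vertices. Given $\omega$, the estimator has at most $2^m$ values, so at least half of the vertices are farther than $c2^{-j\sigma}$ from all of them. Averaging over $\zeta$ and $\omega$ gives the bound $cm^{-\sigma}$.

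*Search term.* Put $\mu^2=\log n/(nmP)$. Since $\sigma>1/p$ implies $2\beta>\alpha$, we have $\mu^{2\beta}\le Cr_n$ when $mP>n$. So assume $mP\le n$, in which case $\sqrt{\log n}/n\le\mu\le n^{-1/3}$.

For either family, choose $j$ with $2^{-j(s+1)}\asymp\mu$. Then
$$2^j\le Cn^{1/(s+1)},\qquad\gamma^22^j\le2^{-2js},\qquad\gamma^2\asymp c_1^2\mu^22^j.$$
As $s>0$, condition (4) holds with $\mathcal J=\{j\}$ and a small fixed $\eta$, for both $\gamma$ and $2\gamma$. By Theorem 1, the average of $h^2(f,f_{jk})$ over $k\in\mathcal K_j$ is at most $C\gamma^2\mu^{-2}2^{-j}\le Cc_1^2$. Choose $c_1$ so that this is at most $1/8$.

For the spikes, take $f=g_0$. For some $k$, the laws of the estimator under $g_0$ and $g_0+\gamma\psi_{jk}$ are within $1/2$ in total variation. Hence the risk is at least
$$\tfrac14\gamma\|\psi_{jk}\|_{p'}\asymp2^{-j\sigma'}\asymp\mu^{\sigma'/(\sigma+1-1/p)}.$$

For the cube, take $f=g_\zeta$ and $f_{jk}=g_\zeta-2\zeta_k\gamma\psi_{jk}$. The total variation distance, averaged over all edges of the cube, is at most $1/2$. On the support of $\psi_{jk}$, the $p'$th powers of the errors at the two ends of an edge add to at least $2\|\gamma\psi_{jk}\|_{p'}^{p'}$. Summing over $k$, as in Assouad's lemma, bounds the risk below by
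$$\big(\tfrac12|\mathcal K_j|\big)^{1/p'}\gamma\|\psi_{jk}\|_{p'}\asymp2^{-j\sigma}\asymp\mu^{\sigma/(\sigma+1)}.$$
The larger of the two bounds is of order $\mu^{2\beta}$. □

## 5. Sequential threshold estimators

With $m/\log n$ counters, one can examine the coefficients in turn, giving each a short stretch of the sample. A single thresholding step would then need an extra logarithmic factor in the threshold to exclude false positives. We avoid this by retesting the survivors on longer and longer stretches, in the manner of distilled sensing [Haupt, Castro and Nowak (2011)] and sequential halving [Karnin, Koren and Somekh (2013)]. The level-dependent tuning follows Delyon and Juditsky (1996), and the allocation of storage among levels follows Birgé and Massart (2000).

**THEOREM 3.** *Suppose $\varepsilon\ne0$ and $\varepsilon^*\ne0$. For all $m\ge(\log n)^4$ and $P\ge1$, there is a nonrandomized $(m,P)$-estimator with*
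$$R(\hat f;\sigma,p,q)\le C\Big\{r_n+m^{-\sigma}+\Big(\frac{\log n}{nmP}\Big)^\beta\Big\}.$$

**COROLLARY 1.** *Suppose $\varepsilon\ne0$ and $\varepsilon^*\ne0$, and put $m_n^*=r_n^{-1/\beta}(\log n)/n$. Then $R_n(m_n,P_n)=O(r_n)$ if and only if*
$$m_n\ge c\,(r_n^{-1/\sigma}+m_n^*/P_n)$$
*for some $c>0$ and all large $n$.*

REMARKS.

1. The corollary follows at once from Theorems 2 and 3. Substituting $\alpha$ and $\beta$ gives the table in Section 1.
2. The ratio $m_n^*/r_n^{-1/\sigma}$ is the order of the number of passes needed to attain $r_n$ with no more memory than the answer occupies. It equals $\log n$ when $\varepsilon^*>0$, and grows as a power of $n$ when $\varepsilon^*<0$.
3. Since $\sigma p>1$, we have $\varepsilon^*>0$ whenever $p'\le2$. The polynomial gap is therefore invisible under quadratic loss.

### 5.1. The procedure at one level

Fix $j$ and write $\theta_k=\theta_{jk}$, $N=N_j$. The parameters are a threshold $\lambda$, a number $a\ge1$ and a positive integer $Z$. For a large constant $K$, let $t=\lceil K/\lambda^2\rceil$. Define the integer $L$ by $4^L\le a<4^{L+1}$. Let $w$ be the least multiple of 8 with
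$$w\ge\frac{6Nt}{nP}+2a.$$

*Elimination.* Split the $N$ indices into batches of at most $4^Lw$. Each batch is treated within one pass, in rounds $l=0,\dots,L$, and initially all its indices are active.

In round $l$, split the active indices into at most $4^{L-l}$ groups of size at most $w$. Each group receives its own window of $t_l$ consecutive observations, where $t_l=2^lt$ for $l<L$ and $t_L=4^Lt$. The windows of a batch are disjoint and fixed in advance. For $k$ in the group, let $y_k$ be the window average of $\psi_{jk}(X_i)$, each term being rounded to a multiple of $1/n$. Then apply the following rules.

1. Indices with $|y_k|\le\lambda$ retire with $\tilde\theta_k=0$.
2. If $l=L$, or if more than $w/4$ indices of the group remain, the remaining ones retire with $\tilde\theta_k=y_k$.
3. Otherwise the remaining indices stay active.

At most $w/4$ indices per group stay active, so the next round is well defined.

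*Storage.* Let $[x]$ denote rounding toward zero, applied coordinatewise. Let $\varrho$ be the least number of the form $2^i\lambda$, $i\ge0$, with $\|[\tilde\theta/\varrho]\|_1\le Z$. The estimate is
$$\hat\theta=\varrho\,[\tilde\theta/\varrho].$$
It can be maintained as indices retire, by doubling $\varrho$ whenever the constraint fails, because $[[x]/2]=[x/2]$. Thus $\tilde\theta$ itself is never stored.

To state the properties of this procedure, put
$$e_j(\lambda)=\min\{2^{-j\sigma'},\ 2^{-j\varepsilon/p'}\lambda^{1-p/p'},\ 2^{j/2}\lambda\},\qquad \mathsf b(N,Z)=(N\wedge Z)\big(1+|\log(N/Z)|\big).$$
By (3), the sum $\sum_k(|\theta_k|\wedge\lambda)^{p'}$ is at most $\min(M_j^{p'},M_j^p\lambda^{p'-p},N\lambda^{p'})$. Hence
$$2^{j(1/2-1/p')}\Big(\sum_k(|\theta_k|\wedge\lambda)^{p'}\Big)^{1/p'}\le Ce_j(\lambda).\tag{10}$$

**PROPOSITION 1.** *There are constants $K,K_1$, depending only on $B,M,p'$ and the basis, with the following property. If*
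$$1\le a\le2p'\log n,\qquad K_1a/n\le\lambda^2\le M^22^{-j},\tag{11}$$
*then the procedure finishes in $P$ passes and uses at most*
$$C\Big\{\frac{2^j\log n}{nP\lambda^2}+\log^2n+\mathsf b(N_j,Z)\Big\}\tag{12}$$
*bits. For $f\in\mathcal D_{\sigma pq}(M,T)$,*
$$\Big(E\Big\|\sum_k(\hat\theta_k-\theta_k)\psi_{jk}\Big\|_{p'}^{p'}\Big)^{1/p'}\le C\big\{e_j(\lambda)+e_j(M_jZ^{-1/p})+2^{j/2}\lambda e^{-a/p'}\big\}.\tag{13}$$

PROOF. Take $K_1=3(K+M^2)$. Then (11) gives $\lambda\ge n^{-1/2}$, $2^j\le M^2n$ and $3\cdot4^Lt\le n$.

*Time and memory.* A batch uses at most $\sum_{l<L}4^{L-l}2^lt+4^Lt\le3\cdot4^Lt$ observations. A pass therefore accommodates at least $n/(6\cdot4^Lt)$ batches, and $P$ passes cover at least $nPw/(6t)\ge N$ indices.

We store $w$ counters of $O(\log n)$ bits, two bit vectors of length $4^Lw\le aw$ marking the active indices and the survivors, the exponent of $\varrho$, and the vector $[\tilde\theta/\varrho]$. The last has at most $2^{N\wedge Z}\binom{N+Z}{N}$ possible values. This gives (12).

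*Moment bounds and large deviations.* Condition on the earlier windows of a batch, so that the current group is fixed. Write $\xi_k=y_k-\theta_k$. Since $t_l\ge2^l\lambda^{-2}\ge2^j/M^2$, Rosenthal's inequality gives
$$E|\xi_k|^{2p'}\le Ct_l^{-p'}\le C2^{-l}\lambda^{2p'}.\tag{14}$$
A signed sum of $r$ distinct wavelets of level $j$ has second moment at most $Br$ and is bounded by $C2^{j/2}$. So Bernstein's inequality gives, for any $r$ members of the group and any signs,
$$\Pr\Big(\sum\pm\xi_k\ge rx\Big)\le\exp(-ct_lrx^2),\qquad\lambda/2\le x\le M2^{-j/2}.\tag{15}$$
The rounding error, at most $1/n$ in each $\xi_k$, is absorbed in both bounds.

*Errors of elimination.* Put $\Omega=\sum_k(|\theta_k|\wedge\lambda)^{p'}$ and $\Delta=\|\tilde\theta-\theta\|_{p'}$. Call $k$ *large* if $|\theta_k|>\lambda/2$. The number $N_+$ of large indices satisfies $N_+\lambda^{p'}\le C\Omega$. We show that
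$$E\Delta^{p'}\le C(\Omega+N\lambda^{p'}e^{-a}).\tag{16}$$

First consider indices that retire with value zero. Those with $|\theta_k|\le2\lambda$ contribute at most $C\Omega$. If $|\theta_k|>2\lambda$, such retirement requires $|\xi_k|\ge|\theta_k|/2$ in some round. For large $K$, (15) bounds the probability of this by $C\exp(-\theta_k^2/\lambda^2)$. Each such index thus contributes at most $C\lambda^{p'}$, for a total of at most $C\Omega$.

Any other index retires in some round $l$ with loss $|\xi_k|^{p'}$. Call $k$ *marked* in round $l$ if it is active and either is large or belongs to a group with at least $w/8$ large members. Marking is determined by the earlier windows of the batch. Over all batches, at most $9N_+$ indices are marked in round $l$. By (14), marked indices contribute at most $CN_+\lambda^{p'}\sum_l2^{-l/2}\le C\Omega$.

An unmarked index can retire with a nonzero value in two ways.

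- If $l=L$, then $|\xi_k|>\lambda/2$. For large $K$ this has conditional probability at most $2\exp(-cK4^L/4)\le2e^{-2a}$.
- If $l<L$, then at least $w/8$ members of its group have $|\xi|>\lambda/2$. Apply (15) with $r=w/8$ and sum over subsets and signs. For large $K$ the conditional probability is at most $3^w\exp(-cKw/32)\le e^{-w}\le e^{-2a}$.

By the Cauchy–Schwarz inequality and (14), unmarked indices contribute at most $CN\lambda^{p'}e^{-a}$. This proves (16). No independence between batches was used, so the reuse of observations in later passes is harmless.

*Errors of storage.* We have
$$|\hat\theta_k-\tilde\theta_k|\le|\tilde\theta_k|\wedge\varrho\le(|\theta_k|\wedge\varrho)+|\tilde\theta_k-\theta_k|,$$
so it remains to bound $\sum_k(|\theta_k|\wedge\varrho)^{p'}$. If $\varrho\le\lambda\vee8M_jZ^{-1/p}$, we use (10).

Otherwise $\varrho/2$ violates the storage constraint. For any $x>0$, a coordinate with $|\tilde\theta_k|\ge x$ satisfies $1\le|\tilde\theta_k|/x\le2\max(|\theta_k|,|\tilde\theta_k-\theta_k|)/x$. Therefore
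$$\|[\tilde\theta/x]\|_1\le(2M_j/x)^p+(2\Delta/x)^{p'}.$$
At $x=\varrho/2$ the left side exceeds $Z$, and the first term on the right is at most $Z/2$. Thus $Z\varrho^{p'}\le C\Delta^{p'}$, and
$$\sum_k(|\theta_k|\wedge\varrho)^{p'}\le M_j^p\varrho^{p'-p}\le Z\varrho^{p'}\le C\Delta^{p'}.$$
In both cases (13) follows from (2), (10) and (16). □

### 5.2. Completion of the proof of Theorem 3

*The least favorable levels.* For $s\in\{0,\frac12\}$, put $\varepsilon_s=\varepsilon-s(p'-p)$, so that $\varepsilon_0=\varepsilon$ and $\varepsilon_{1/2}=\varepsilon^*$. Put also $\alpha_0=\alpha$ and $\alpha_{1/2}=\beta$. For $0<x\le1$,
$$e_j(x2^{js})=\min\{2^{-j\sigma'},\ x^{1-p/p'}2^{-j\varepsilon_s/p'},\ x2^{j(s+1/2)}\}.$$
If $\varepsilon_s\ge0$, define the real number $j_s=j_s(x)$ by $2^{-j_s(\sigma+1/2+s)}=x$. At $j=j_s$ the last two entries equal $x^{2\alpha_s}$. If $\varepsilon_s<0$, define it by $2^{-j_s(\sigma+1/2+s-1/p)}=x$. At $j=j_s$ the first two entries then equal $x^{2\alpha_s}$. In either case,
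$$e_j(x2^{js})\le x^{2\alpha_s}2^{-2\kappa_s|j-j_s|},\qquad2\kappa_s=\min(\sigma',1/2,|\varepsilon_s|/p').\tag{17}$$
Under the hypotheses of the theorem, $\kappa_0$ and $\kappa_{1/2}$ are positive.

*Thresholds.* Let $\mu^2=\log n/(nmP)$. With $j_0=j_0(n^{-1/2})$ and $j_{1/2}=j_{1/2}(\mu)$, put
$$\lambda_j'=\begin{cases}n^{-1/2}2^{\kappa_0|j-j_0|},&\varepsilon>0,\\ \sqrt{\log n/n},&\varepsilon<0,\end{cases}\qquad\lambda_j''=\mu2^{j/2}2^{\kappa_{1/2}|j-j_{1/2}|}.$$
Let $\lambda_j=A(\lambda_j'\vee\lambda_j'')$, where $A$ is a large constant. Since $e_j(u\lambda)\le ue_j(\lambda)$ for $u\ge1$, (17) gives
$$\sum_je_j(\lambda_j)\le C(r_n+\mu^{2\beta}),\qquad\sum_j2^j\lambda_j^{-2}\le C\mu^{-2}.\tag{18}$$

Estimate the finitely many $c_k$ by rounded empirical means. This costs $O(\log n)$ bits and contributes error $O(n^{-1/2})$. At levels with $\lambda_j\ge M_j$, estimate every coefficient by zero. By (10), the error at such a level is at most $Ce_j(\lambda_j)$.

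The other levels have $2^j\le M^2n$, so there are $O(\log n)$ of them. Run the procedure at these levels in parallel, with threshold $\lambda_j$ and
$$a_j=\log\big(e+(\lambda_j2^{j(\sigma+1/2)})^p\big).$$
With this choice, and because $\lambda_j<M_j$, the last term of (13) is at most $Ce_j(\lambda_j)$.

We check (11). First, $a_j\le\log(e+M^p2^j)\le2\log n$. If $\varepsilon<0$, then $n\lambda_j^2\ge A^2\log n\ge K_1a_j$ for large $A$. If $\varepsilon>0$, put $x=\sqrt n\,\lambda_j\ge A2^{\kappa_0|j-j_0|}$. Then $\lambda_j2^{j(\sigma+1/2)}=x2^{(j-j_0)(\sigma+1/2)}\le x^C$, so $K_1a_j\le C\log(e+x)\le x^2$ for large $A$.

*Storage budgets.* Fix $\varsigma\in(1/p,\sigma)$, and put
$$Z_j=\lceil2^jv_j^{-p}\rceil,\qquad v_j=\begin{cases}(2^j/m)^{\sigma+1},&2^j\le m,\\(2^j/m)^{\varsigma},&2^j>m.\end{cases}$$
The third entry of $e_j$ gives
$$\sum_je_j(M_jZ_j^{-1/p})\le M\sum_j2^{-j\sigma}v_j\le Cm^{-\sigma}.$$
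Together with (13), (18) and Minkowski's inequality, this is the required risk bound.

For the memory, note that
$$\mathsf b(N_j,Z_j)\le C\big(1+|\log(2^j/m)|\big)\times\begin{cases}2^j,&2^j\le m,\\1+m(2^j/m)^{1-p\varsigma},&2^j>m.\end{cases}$$
Since $p\varsigma>1$, the sum over the levels in use is $O(m+\log^2n)$. By (12) and (18), the total memory is at most $C_1(m+\log^3n)$ for some constant $C_1$. Finally, carry out the construction with $m/(2C_1)$ in place of $m$. As $m\ge(\log n)^4$, it fits in $m$ bits, and the risk bound changes only by a constant. □

## 6. Adaptation results

Fix $p'$, $\eta_0>0$ and $\sigma_{\max}$, and let
$$\mathcal S=\{(\sigma,p,q):1\le p\le p',\ 1\le q\le\infty,\ 1/p+\eta_0\le\sigma\le\sigma_{\max}\}.$$
Without knowledge of $(\sigma,p)$, we cannot concentrate the counters near the least favorable level. We share them equally among the levels instead.

**THEOREM 4.** *For $m\ge(\log n)^4$ and $P\ge1$, there is an $(m,P)$-estimator, not depending on $(\sigma,p,q)$, such that for every $(\sigma,p,q)\in\mathcal S$ with $\varepsilon\ne0$ and $\varepsilon^*\ne0$,*
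$$R(\hat f;\sigma,p,q)\le C\Big\{\Big(\frac{\log n}{n}\Big)^\alpha+\Big(\frac{\log^2n}{m}\Big)^\sigma+\Big(\frac{\log^2n}{nmP}\Big)^\beta\Big\}.\tag{19}$$
*If $\varepsilon=0$ or $\varepsilon^*=0$, the bound holds with a further factor $\log n$.*

When $\varepsilon^*\le0$, the second logarithm in the last term cannot be removed.

**THEOREM 5.** *Fix $p,p',q$ and $1/p<\sigma_1<\sigma_2\le p'/p-1$, and assume $g_0\in\mathcal D_{\sigma_2pq}(M/2,T)$. If $mP\le n$, every $(m,P)$-estimator satisfies*
$$\sup_{\sigma_1\le\sigma\le\sigma_2}\Big(\frac{nmP}{\log^2n}\Big)^{\beta(\sigma)}R(\hat f;\sigma,p,q)\ge c .$$

REMARKS.

1. With unlimited memory, adaptation costs nothing in the sparse case (DJKP, Theorem 5). Now take $\varepsilon^*<0$, $\varepsilon\ne0$, $P=1$ and $m\asymp n^\kappa$ with $\alpha/\sigma<\kappa<\alpha/\beta-1$. The last terms of (1) and (19) dominate throughout a neighborhood of $\sigma$. The price of adaptation over that neighborhood is then exactly $(\log n)^{\beta}$, in the sense of Theorems 4 and 5.
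2. Theorems 2 and 4 determine $R_n(m,P)$ within logarithmic factors when $\varepsilon=0$ or $\varepsilon^*=0$. We do not determine the exact logarithms in those cases.

PROOF OF THEOREM 4. The bound $B$ in (3) is uniform over $\mathcal S$. Put $\bar\mu^2=\log^2n/(nmP)$ and
$$\lambda_j=A\big(\sqrt{\log n/n}\vee\bar\mu2^{j/2}\big),\qquad a=p'\log n,\qquad Z=\lceil m/\log^2n\rceil .$$
Estimate the $c_k$ as before. Run the procedure at the $O(\log n)$ levels with $\lambda_j\le M2^{-j/2}$, where (11) holds for large $A$. At the other levels $\lambda_j>M_j$, and we estimate by zero. Take $Z_j=\lceil n^{p'}\rceil$ if $2^j\le Z$, and $Z_j=Z$ otherwise. By (12), each level uses $O(m/\log n+\log^2n)$ bits. Rescaling $m$ by a constant gives an $(m,P)$-estimator.

The last term of (13) is at most $M/n$ at each level. The middle terms sum to at most
$$C\sum_je_j(\lambda_j)+C\sum_{2^j>Z}2^{-j\sigma'}Z^{\sigma'-\sigma}\le C\sum_je_j(\lambda_j)+CZ^{-\sigma}.$$
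When $\varepsilon$ and $\varepsilon^*$ are nonzero, (17) gives $\sum_je_j(\lambda_j)\le C\{(\log n/n)^\alpha+\bar\mu^{2\beta}\}$. In the remaining cases, (17) gives this bound for each summand. Since also $e_j\le2^{-j\sigma'}$, the levels beyond $C\log n$ contribute $O(1/n)$, and the sum loses at most a factor $\log n$. □

PROOF OF THEOREM 5. With $\bar\mu$ as above, we have $(\log n)/n\le\bar\mu\le n^{-1/3}$. For $j\ge1$, define $\sigma(j)$ by
$$2^{-j(\sigma(j)+1-1/p)}=\bar\mu .$$
At least $c\log n$ consecutive levels have $\sigma(j)\in[\sigma_1,\sigma_2]$. Let $\bar\jmath$ be the largest, and let $\mathcal J$ consist of those that also satisfy $2^j\ge n^{-\eta}2^{\bar\jmath}$. For fixed $\eta$, we still have $|\mathcal J|\ge c\log n$.

Put $\gamma_j=c_1\bar\mu2^{j/2}$. For small $c_1$, both $g_0$ and $g_0+\gamma_j\psi_{jk}$, $k\in\mathcal K_j$, belong to $\mathcal D_{\sigma(j)pq}(M,T)$. Writing $s=\sigma_1-1/p>0$, we have
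$$2^{\bar\jmath}\le n^{1/(s+1)},\qquad\gamma_j^22^{\bar\jmath}\le\bar\mu^{2s/(s+1)},\qquad\gamma_j\ge1/n.$$
So (4) holds for a small fixed $\eta$. Theorem 1 gives
$$\sum_{j,k}\frac{h^2(g_0,g_0+\gamma_j\psi_{jk})}{\gamma_j^2}\le\frac{C\log n}{\bar\mu^2},\qquad\text{whereas}\qquad\sum_{j,k}\frac1{\gamma_j^2}\ge\frac{c\log n}{c_1^2\bar\mu^2}.$$
For small $c_1$, some pair $(j,k)$ therefore has $h^2\le1/8$. The two-point argument of Section 4 yields
$$R(\hat f;\sigma(j),p,q)\ge\tfrac14\gamma_j\|\psi_{jk}\|_{p'}=c\,\bar\mu^{2\beta(\sigma(j))},$$
where the equality uses $\varepsilon^*\le0$ on $[\sigma_1,\sigma_2]$. □

## APPENDIX

### A.1. Proof of Lemma 1

We follow Jayram's argument. By appending variables equal to 1, assume that $K$ is a power of 2. Put $q_A=\prod_{b\in A}\sqrt{\rho_b}$, so that $Eq_A^2=1$. Let $d_s$ be the average of $1-Eq_A$ over sets of size $s$.

Let $s\le K/2$ be a power of 2, and partition the indices into $k=K/s$ sets $A_i$ of size $s$. Then
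$$\Big(\frac1k\sum_iEq_{A_i}\Big)^2\le E\Big(\frac1k\sum_iq_{A_i}\Big)^2=\frac1k+\frac1{k^2}\sum_{i\ne i'}Eq_{A_i\cup A_{i'}}.$$
Averaging over partitions and using Jensen's inequality gives $(1-d_s)^2\le1-(1-s/K)d_{2s}$. Hence $d_{2s}\le2d_s/(1-s/K)$. Since $\prod_{i\ge1}(1-2^{-i})>1/4$, iteration yields
$$d_K\le4Kd_1=2\sum_bE(\sqrt{\rho_b}-1)^2\le2\sum_bE(\rho_b-1)^2.\qquad\square$$

### A.2. Proof of Lemma 2

Let $v=(v_{jk})$ satisfy $|v_{jk}|\le c_22^{-\bar\jmath/2}$. For small $c_2$, (2) shows that $\sum v_{jk}\chi_{jk}(X_1)$ is bounded by 1 in absolute value. It has mean zero and, by orthonormality, variance at most $\|v\|_2^2/c_0$. Since $e^x\le1+x+x^2$ on $[-1,1]$,
$$\log Ee^{\langle v,G\rangle}\le D\|v\|_2^2/c_0.$$

Put $g=E[G\mid W]$. Let $\mathrm{KL}(W)$ be the Kullback–Leibler divergence of the conditional law of $Y$ from its marginal law, so that $E\,\mathrm{KL}(W)=I(Y;W)$. The variational inequality for relative entropy gives, simultaneously for all such $v$,
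$$\langle v,g\rangle\le\mathrm{KL}(W)+D\|v\|_2^2/c_0.\tag{20}$$

Let $\Gamma=C_2\sqrt{D\log n}$. Because $2^{\bar\jmath}\log n\le D$, Bernstein's inequality gives $\Pr(|G_{jk}|>\Gamma/2)\le n^{-10}$ for large $C_2$. In (20) take
$$v_{jk}=c_3D^{-1}g_{jk}1\{|g_{jk}|\le\Gamma\},\qquad c_3=\min(c_0/2,\ c_2/C_2).$$
This choice is admissible, and taking expectations gives
$$\sum_{j,k}Eg_{jk}^21\{|g_{jk}|\le\Gamma\}\le(2D/c_3)\,I(Y;W).$$

For the remaining part, use $x^21\{|x|>\Gamma\}\le4(|x|-\Gamma/2)_+^2$, whose right side is convex. Jensen's inequality and $|G_{jk}|\le Cn^{3/2}$ give
$$Eg_{jk}^21\{|g_{jk}|>\Gamma\}\le4E(|G_{jk}|-\Gamma/2)_+^2\le Cn^{-7}.$$
There are at most $Cn$ pairs $(j,k)$, and the lemma follows. □

## REFERENCES

ACHARYA, J., CANONNE, C. L., SINGH, A. V. and TYAGI, H. (2024). Optimal rates for nonparametric density estimation under communication constraints. *IEEE Trans. Inform. Theory* **70**.

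BIRGÉ, L. and MASSART, P. (2000). An adaptive compression algorithm in Besov spaces. *Constr. Approx.* **16** 1–36.

BRAVERMAN, M., GARG, A., MA, T., NGUYEN, H. L. and WOODRUFF, D. P. (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. In *Proc. 48th STOC*.

BRAVERMAN, M., GARG, S., LI, Q., WANG, S., WOODRUFF, D. P. and ZHANG, J. (2024). A new information complexity measure for multi-pass streaming with applications. In *Proc. 56th STOC*.

BRAVERMAN, M., GARG, S. and WOODRUFF, D. P. (2020). The coin problem with applications to data streams. In *Proc. 61st FOCS*.

BRAVERMAN, M. and ZAMIR, O. (2025). Optimality of frequency moment estimation. In *Proc. 57th STOC*.

DAGAN, Y. and SHAMIR, O. (2018). Detecting correlations with little memory and communication. In *Proc. 31st COLT*.

DELYON, B. and JUDITSKY, A. (1996). On minimax wavelet estimators. *Appl. Comput. Harmon. Anal.* **3** 215–228.

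DONOHO, D. L., JOHNSTONE, I. M., KERKYACHARIAN, G. and PICARD, D. (1996). Density estimation by wavelet thresholding. *Ann. Statist.* **24** 508–539.

GARG, S., HASTINGS, J., PABBARAJU, C. and SHARAN, V. (2026). A unified approach to memory-sample tradeoffs for detecting planted structures. arXiv:2603.00770.

HARDY, G. H., LITTLEWOOD, J. E. and PÓLYA, G. (1952). *Inequalities*, 2nd ed. Cambridge Univ. Press.

HAUPT, J., CASTRO, R. M. and NOWAK, R. (2011). Distilled sensing: adaptive sampling for sparse detection and estimation. *IEEE Trans. Inform. Theory* **57** 6222–6235.

JAYRAM, T. S. (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. In *Proc. APPROX–RANDOM*.

KARNIN, Z., KOREN, T. and SOMEKH, O. (2013). Almost optimal exploration in multi-armed bandits. In *Proc. 30th ICML*.

SHAMIR, O. (2014). Fundamental limits of online and distributed algorithms for statistical learning and estimation. In *Advances in Neural Information Processing Systems* **27**.

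STEINHARDT, J. and DUCHI, J. (2015). Minimax rates for memory-bounded sparse linear regression. In *Proc. 28th COLT*.

ZHANG, T. and SIMON, N. (2022). A sieve stochastic gradient descent estimator for online nonparametric regression in Sobolev ellipsoids. *Ann. Statist.* **50** 2848–2871.

ZHU, Y. and LAFFERTY, J. (2018). Quantized minimax estimation over Sobolev ellipsoids. *Inf. Inference* **7** 31–82.
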